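# Exact tracking by finite Koopman-type inverse operators for linear non-minimum phase systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman-type inverse operator forms the input of a plant from finitely many shifts and derivatives of the desired output. We ask when its steady-state error can be exactly zero. The plants are stable scalar linear systems with at least one zero and no zero on the imaginary axis. We prove that a bounded recurrent reference from a finite-dimensional Lipschitz exosystem can be tracked exactly if and only if it is a finite sum of sinusoids. Some references with infinitely many frequencies can nevertheless be tracked exactly. For equally spaced shifts and derivatives taken at the current time, we classify the plants that admit such references. If derivatives may also be shifted, order $d-1$ suffices for every plant with $d$ zeros. For almost every plant, no lower order suffices on an equally spaced grid of any length.

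## I. INTRODUCTION

A non-minimum phase (NMP) plant has no stable causal inverse. Devasia et al. (1996) obtained a bounded inverse input from the whole future of the desired output, and Zou and Devasia (1999) bounded the error caused by finite preview. Algebraic conditions for stable inversion were given by Kürkçü and Tomizuka (2025). When the reference is a finite sum of sinusoids, regulator theory gives zero steady-state error without preview (Francis, 1977).

Data-driven methods replace the model by a dictionary of signals. Yan and Devasia (2022) used delays and derivatives of the output to invert minimum phase plants. Li and Ji (2023) added future values to cover NMP plants, and showed that the error can be made arbitrarily small by enlarging the dictionary. They fit the weights to the reference itself, so the operator only has to invert the plant along one signal. For the sinusoid in their simulation, a finite dictionary therefore leaves no approximation error at all.

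Finite closure is a familiar question for Koopman models (Brunton et al., 2016; Shang et al., 2026). For delay models, Pan and Duraisamy (2020) studied exact representation of signals with finitely many frequencies, and Koltai and Kunde (2024) studied the limit of infinitely many delays. Closure of an inverse is a different matter. Every periodic signal has an exact model with one delay, but we shall see that it has no exact finite inverse unless its Fourier series terminates. To our knowledge, exactness of Koopman-type inverses has not been studied beyond finite sums of sinusoids.

This paper makes three contributions.

1. Among bounded recurrent outputs of finite-dimensional Lipschitz exosystems, only finite sums of sinusoids can be tracked exactly. For an arbitrary reference with infinitely many persistent frequencies, exact tracking confines the plant zeros to a countable set.
2. We classify the plants on which the dictionary of Li and Ji tracks some reference with infinitely many frequencies exactly.
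3. We find the order of shifted derivatives needed to obtain such references on almost every plant with equally spaced shifts. It is set by the number of zeros, not by the relative degree.

The periodic case of the first result also follows from the Skolem–Mahler–Lech theorem (Lech, 1953). The closest arithmetic work we know is by Kurasov and Sarnak (2020), who applied Diophantine theorems to real zeros of exponential sums with constant coefficients. Here the coefficients are polynomials, and a plant zero together with its mirror image supplies a unit equation.

Section II collects the tools and Section III states the problem. Section IV contains the theorems and proofs. Section V treats the plant simulated by Li and Ji, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The spectrum $\operatorname{sp}(y)$ of a bounded signal is the support of its distributional Fourier transform. A *multisine* is a finite sum of sinusoids, constants included. A set $\Lambda\subset\mathbb R$ is *thick* if
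$$\limsup_{T\to\infty}T^{-1}\operatorname{meas}\big((\Lambda+[-1,1])\cap[-T,T]\big)>0 .$$
For a function of $s$ we write $F^*(s)=F(-s)$.

### B. Exponential polynomials

An exponential polynomial is a finite sum $F(s)=\sum_jF_j(s)e^{\tau_js}$ with distinct real exponents and complex polynomial coefficients. We call it *mixed* if at least two coefficients are nonzero.

The exponents of finitely many such sums lie in a group $\mathbb Z\theta_1\oplus\dots\oplus\mathbb Z\theta_k$. Writing $X_l=e^{\theta_ls}$ identifies the sums with elements $F(s,X)$ of the unique factorization domain $\mathbb C[s,X_1^{\pm1},\dots,X_k^{\pm1}]$. The notation $F(z,X)$ means that $z$ is substituted in the coefficients only.

### C. Quoted results

**(F1)** Let $A\subset\mathbb C$ be a finitely generated ring. Its integral closure in its field of fractions has a finitely generated unit group. For $c\neq0$, the equation $x+x'=c$ has finitely many solutions in units of $A$ (Lang, 1960, 1983).

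**(F2)** For nonzero complex $c_1,\dots,c_N$, the equation $\sum c_j\zeta_j=1$ has at most $(N+1)^{3(N+1)^2}$ solutions in roots of unity with no vanishing subsum (Evertse, 1999).

**(F3)** Let $(\lambda_k)_{k\in\mathbb Z}$ be real and uniformly separated, with $\lambda_k-2\pi k/\Delta$ bounded. Then the functions $e^{i\lambda_kt}$ form a frame for $L^2(I)$ on every interval $I$ of length less than $\Delta$ (Duffin and Schaeffer, 1952).

## III. PROBLEM STATEMENT

We study the single-input single-output system
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu+\mathbf Dw,\qquad y=\mathbf C\mathbf x+h, \tag{1}$$
with bounded disturbances $w$ and $h$. Its transfer function is $G=b/a$, where $a$ and $b$ are coprime real polynomials, $a$ is monic of degree $n$, and $\deg b=d$. The relative degree is $r=n-d$.

**Assumption 1:** $\mathbf A$ is Hurwitz.

**Assumption 2:** $d\ge1$, and $b$ has no root on the imaginary axis.

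A *plant* is a system (1) satisfying both assumptions. Its zeros may lie in either half-plane.

**Definition 1:** An *operator* and its symbol are
$$u(t)=\sum_{j}Q_j\Big(\frac{d}{dt}\Big)y_d(t+\tau_j),\qquad K(s)=\sum_jQ_j(s)e^{\tau_js}. \tag{2}$$
The sums are finite, the $Q_j$ are real polynomials, and the shifts are distinct real numbers with $\tau_0=0$. The *order* is the highest derivative taken at a nonzero shift. The operator is *causal* if all $\tau_j\le0$, and *equally spaced* if all $\tau_j$ lie in some grid $\Delta\mathbb Z$. A *Li–Ji operator* is equally spaced, has order $0$, and has $\deg Q_0\le r$.

**Assumption 3:** The reference $y_d$ and its derivatives, up to the highest one used in (2), are bounded and uniformly continuous.

We say that the operator tracks $y_d$ *exactly* if $y(t)-y_d(t)\to0$ when $w=h=0$. By linearity, the disturbed system then satisfies
$$\limsup_{t\to\infty}|y-y_d|\le\delta\sup|w|+\sup|h|,$$
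where $\delta$ depends only on the plant. This is the asymptotic bound of Li and Ji without its approximation term. Our task is to determine when it can be achieved.

## IV. MAIN RESULTS

Part A reduces the problem to real zeros of an exponential polynomial. Part B treats the references, Part C the plants, and Part D the dictionary.

### A. The exact frequencies of an operator

Put
$$E=a-bK,\qquad \Lambda=\{\omega\in\mathbb R:E(i\omega)=0\}.$$
At any zero $z$ of $b$,
$$E(z,X)=a(z)\ne0. \tag{3}$$
Hence $E\neq0$, and $\Lambda$ has no finite accumulation point. Since $E$ has real coefficients, $\Lambda=-\Lambda$. By (3), $L=(a(z)-E)/(a(z)(s-z))$ is an exponential polynomial, and
$$(i\omega-z)L(i\omega)=1\qquad(\omega\in\Lambda). \tag{4}$$

A *limit signal* of $y_d$ is a locally uniform limit $\bar y$ of translates $y_d(t_k+\cdot)$ with $t_k\to\infty$. The *persistent spectrum* $\Sigma(y_d)$ is the union of the spectra of all limit signals.

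**Lemma 1:** Tracking is exact if and only if $\Sigma(y_d)\subset\Lambda$. In that case the Fourier transform of each limit signal is a locally finite sum of point masses on $\Lambda$.

**Proof.** By Assumption 3, each sequence $t_k\to\infty$ has a subsequence along which the translates converge to some $\bar y$, together with the derivatives in (2). The translates of $y$ then converge to the steady-state response to $K\bar y$. So exactness means that $(1-GK)(i\omega)\hat{\bar y}=0$ for every limit signal. This forces $\operatorname{sp}(\bar y)\subset\Lambda$.

Conversely, suppose $\operatorname{sp}(\bar y)\subset\Lambda$. Applying a smooth narrow band-pass filter around $\lambda\in\Lambda$ to $\bar y$ gives a polynomial times $e^{i\lambda t}$. This output is bounded, so the polynomial is constant. Thus $\hat{\bar y}$ consists of point masses, which $1-GK$ annihilates. ∎

**Definition 2:** An operator is *wide* if $\Lambda$ is thick, or if the operator is equally spaced and $\Lambda$ is infinite. It is *$\Delta$-complete* if, for some $\vartheta$ and all large $|k|$, the set $\Lambda$ contains points
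$$\lambda_k=(2\pi k+\vartheta)/\Delta+o(1). \tag{5}$$

A $\Delta$-complete operator is wide.

**Lemma 2:** (a) Two nonzero exponential polynomials that vanish at $i\omega$ for a thick set of $\omega$ have a mixed common factor. If their exponents lie in one grid $\Delta\mathbb Z$, an infinite set suffices.

(b) The shifts of a wide operator can be moved onto a grid, keeping their signs and the $Q_j$, so that $E$ and $E^*$ have a mixed common factor.

**Proof.** (a) Suppose there is no mixed common factor. Removing a common factor in $\mathbb C[s]$ loses only finitely many zeros, so assume that the two sums are coprime. Their common zero set $V\subset\mathbb C\times(\mathbb C^\times)^k$ has dimension at most $k-1$. If $k=1$, it is finite.

In general, the closure of $V$ in $\mathbb P^1\times(\mathbb C^\times)^k$ meets $s=\infty$ in a variety of dimension at most $k-2$. Let $V_0$ be the intersection of that variety with the unit torus. The torus is totally real, so the compact semialgebraic set $V_0$ has real dimension at most $k-2$. Therefore
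$$V_1=\{e^{it\theta}v:|t|\le1,\ v\in V_0\}$$
is a compact null set of the torus.

As $|\omega|\to\infty$ through common zeros, $e^{i\omega\theta}$ approaches $V_0$. Fix a closed neighbourhood of $V_1$ of small measure. It contains $e^{it\theta}$ whenever $|t|$ is large and $t$ is within distance $1$ of a common zero. The Kronecker–Weyl theorem now shows that the common zeros are not thick.

(b) Both $E$ and $E^*$ vanish on $i\Lambda$, so (a) gives a mixed common factor $H$. Replace the $\theta_l$ by nearby rationals, preserving the strict order of the exponents in $E$ and $H$. This substitution is a ring homomorphism that commutes with $*$ and keeps $H$ mixed. ∎

The next lemma shows that the references of a complete operator contain every smooth manoeuvre of duration less than $\Delta$.

**Lemma 3:** Let an operator be $\Delta$-complete, and let $T<\Delta$. Every real $f\in C^\infty[0,T]$ is the restriction of an almost periodic reference that the operator tracks exactly.

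**Proof.** After discarding finitely many terms and reindexing, (F3) applies to (5). Choose $m$ larger than every derivative order in (2). Let $\mathcal Tc=\sum c_ke^{i\lambda_kt}$ on sequences with $\sum|c_k|^2(1+k^2)^m<\infty$.

By (F3), $\mathcal T$ is bounded into $H^m(0,T)$, and $(1+d/dt)^m\mathcal T$ maps onto $L^2(0,T)$. The range of $\mathcal T$ thus has finite codimension, and so it is closed. A functional annihilating the range is a distribution supported in $[0,T]$. Its mollifications annihilate a frame on a slightly larger interval, so they vanish. Hence $\mathcal T$ is onto.

Choose $c$ with $\mathcal Tc=f$, and put $y_d=\operatorname{Re}\sum c_ke^{i\lambda_kt}$. The series converges uniformly with $m-1$ derivatives, and Lemma 1 applies. ∎

### B. References that can be tracked exactly

Both theorems in this part allow arbitrary real shifts and arbitrary order.

**Theorem 1:** Fix a plant and an operator.

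(a) $\Lambda$ meets every finite-dimensional $\mathbb Q$-subspace of $\mathbb R$ in a finite set.

(b) Let $y_d=\psi(v)$ for $t\ge0$, where $v$ is a bounded solution of $\dot v=\varphi(v)$ in $\mathbb R^m$ and $\varphi,\psi$ are locally Lipschitz. If $y_d$ is tracked exactly, then every limit signal is a multisine. If also $v$ is recurrent, meaning that $v(0)$ lies in its $\omega$-limit set, then $y_d$ is a multisine for $t\geq0$.

**Proof.** Fix a zero $z$, and write $L=\sum L_j(s)e^{\tau_js}$ in (4). Given real numbers $\nu_1,\dots,\nu_k$, let $A$ be the ring generated by $z$, the coefficients of the $L_j$, and all $i\nu_l$ and $e^{\pm i\nu_l\tau_j}$.

*Step 1: integer combinations.* Let $\omega\in\Lambda\cap\sum\mathbb Z\nu_l$. Then $L(\pm i\omega)\in A$. By (4) at $\omega$ and at $-\omega$, both $z-i\omega$ and $z+i\omega$ are units of $A$. Their sum is $2z\ne0$, so (F1) leaves finitely many $\omega$. Thus $\Lambda$ meets every finitely generated group in a finite set.

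*Step 2: rational combinations.* Let $\omega\in\Lambda\cap\sum\mathbb Q\nu_l$, and let $\mathbb K$ be the field of fractions of $A$. Each $\gamma_j=e^{i\omega\tau_j}$ has a positive power that is a unit of $A$. Equation (4) reads
$$\sum_jc_j\gamma_j=1,\qquad c_j=(i\omega-z)L_j(i\omega)\in\mathbb K .$$
Take a minimal subsum equal to $1$. It has no vanishing subsum. If it consists of the term $j=0$ alone, then $i\omega$ is one of the finitely many roots of $(s-z)L_0(s)-1$. Otherwise it contains an index $j$ with $\tau_j\ne0$.

An automorphism over $\mathbb K$ multiplies each term of the subsum by a root of unity. It preserves the total and the absence of vanishing subsums. By (F2), the degree $e$ of $\gamma_j$ over $\mathbb K$ is therefore bounded independently of $\omega$.

The norm of $\gamma_j$ is $\zeta\gamma_j^{e}\in\mathbb K$, where $\zeta\in\mathbb K(\gamma_j)$ is a root of unity. The algebraic numbers in $\mathbb K$ form a number field, so only finitely many roots of unity have bounded degree over $\mathbb K$. Hence $\gamma_j^{N}\in\mathbb K$ for an integer $N\geq1$ independent of $\omega$.

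Both $\gamma_j^N$ and its inverse are integral over $A$. So $\gamma_j^N$ lies in the finitely generated unit group $U$ of (F1). The group $\{\omega\in\mathbb R:e^{iN\tau_j\omega}\in U\}$ is finitely generated, because the exponential has cyclic kernel. Step 1, applied to these finitely many groups, proves (a).

*Step 3: exosystems.* We extract Fourier coefficients from a finite window, as in the theory of mean-periodic functions (Schwartz, 1947). We then count dimensions in the manner of Cartwright (1967).

Let $\lambda\in\Lambda$ be a zero of $E(i\omega)$ of multiplicity $\mu$. By the Paley–Wiener–Schwartz theorem, $E(i\omega)/(\omega-\lambda)^\mu$ is the Fourier transform of a compactly supported distribution. Mollifying and rescaling gives $\chi_\lambda\in C_c^\infty$ whose transform is $1$ at $\lambda$ and $0$ on the rest of $\Lambda$.

Let $\Omega$ be the $\omega$-limit set of $v$. The limit signals are the outputs $\bar y_p$ of the solutions through the points $p\in\Omega$. By Lemma 1,
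$$(\chi_\lambda*\bar y_p)(t)=c_\lambda(p)e^{i\lambda t},$$
with $c_\lambda(p)\ne0$ exactly when $\lambda\in\operatorname{sp}(\bar y_p)$. Since $\chi_\lambda$ has compact support, Gronwall's inequality shows that $c_\lambda$ is Lipschitz on $\Omega$.

Suppose $\lambda_1,\dots,\lambda_k\in\operatorname{sp}(\bar y_p)$ are independent over $\mathbb Q$. The image of $\Omega$ under $(c_{\lambda_1},\dots,c_{\lambda_k})$ is compact. It contains a dense subset of a $k$-torus, and hence the torus. Its Hausdorff dimension is at most $m$, so $k\le m$.

By (a), $\operatorname{sp}(\bar y_p)$ is finite, and $\bar y_p$ is a multisine. In the recurrent case take $p=v(0)$. ∎

**Theorem 2:** Fix a reference and let $\Sigma=\Sigma(y_d)$.

(a) If $\Sigma$ is finite, then on every plant some causal Li–Ji operator tracks $y_d$ exactly.

(b) If $\Sigma$ is infinite, there is a countable set $Z\subset\mathbb C$ containing all zeros of every plant on which some operator tracks $y_d$ exactly. If $\Sigma$ is thick, $Z$ can be taken finite.

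**Proof.** (a) This is classical interpolation. Choose $\Delta$ so that the points $e^{-i\omega\Delta}$, $\omega\in\Sigma$, are distinct. Interpolate the values $1/G(i\omega)$ at these points by a polynomial $p$. It is real by conjugate symmetry, and $K=p(e^{-s\Delta})$ is exact by Lemma 1.

(b) We may assume that one exact pair of plant and operator exists. Then $\Sigma$ contains an increasing sequence $\omega_k\to+\infty$. Let $Z$ consist of the $z$ for which some exponential polynomial $L$ satisfies $(s-z)L(s)=1$ on $i\Sigma$. By (4), it contains all the zeros in question.

Fix the number of terms and the degrees in $L$, and allow complex exponents. The tuples formed by $z$, the exponents and the coefficients satisfying these equations make up a complex analytic set. Such a set is a countable union of connected complex manifolds. If $Z$ were uncountable, $z$ would be nonconstant on one of these manifolds. We could then choose the exponents and coefficients as holomorphic functions of $z$ on a disc.

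Let $W$ be the finite-dimensional space spanned by $1$, the coefficient functions, and their products with $z$. Group the exponents that differ by constants, with representatives $\sigma_\alpha(z)$ and $\sigma_0=0$. On the disc,
$$\sum_\alpha f_{\alpha,k}(z)e^{i\omega_k\sigma_\alpha(z)}=0,\qquad f_{\alpha,k}\in W. \tag{6}$$
Here $f_{0,k}=(i\omega_k-z)g_k-1$ with $g_k\in W$. The functions $1/(i\omega_k-z)$ are linearly independent, so $f_{0,k}\neq0$ for all large $k$.

Pass to a subsequence on which the set of nonzero terms is fixed. Write these as $f_{\alpha,k}=e^{\omega_k\kappa_{\alpha,k}}\tilde f_{\alpha,k}$ with $\|\tilde f_{\alpha,k}\|_W=1$, and rescale (6) so that $\max_\alpha\kappa_{\alpha,k}=0$. Along a further subsequence,
$$\kappa_{\alpha,k}\to\kappa_\alpha\in[-\infty,0],\qquad \tilde f_{\alpha,k}\to\tilde f_\alpha\ne0 .$$
The differences of the functions $\operatorname{Im}\sigma_\alpha$ are harmonic and nonconstant. We can therefore choose $z$ at which no $\tilde f_\alpha$ vanishes and the finite numbers $\kappa_\alpha-\operatorname{Im}\sigma_\alpha(z)$ are distinct. At this point one term of (6) dominates all the others, a contradiction. So $Z$ is countable.

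Now let $\Sigma$ be thick, and let $E$ belong to the fixed exact pair. For $z\in Z$, Lemma 2(a) gives a mixed common factor $H$ of $E$ and $(s-z)L-1$. Since $H(z,X)$ divides $-1$, it is a monomial. So the first or last coefficient of $H$, ordered by exponent, vanishes at $z$. These coefficients divide the first and last coefficients of $E$, which leaves finitely many $z$. ∎

*Remark 1:* For a recurrent reference as in Theorem 1(b), exact tracking on one plant is equivalent to exact tracking on every plant. Both hold precisely for multisines.

### C. Plants with infinitely many exact frequencies

Write $1/G=P+R$, where $P$ is a polynomial of degree $r$ and $R\neq0$ is strictly proper. The function $R$ describes the internal dynamics of the inverse.

**Theorem 3:** The following are equivalent for a plant.

(i) Some operator of order $0$ is wide.

(ii) $R=f\circ S$ for a real rational function $S$, in one of two forms:

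- (A) $SS^*=1$ and $f$ is a real Laurent polynomial;
- (B) $S$ is even or odd and $f$ is a real polynomial.

(iii) For every $\Delta>0$, some Li–Ji operator with shifts in $\Delta\mathbb Z$ is $\Delta$-complete.

Suppose these conditions fail and the set of zeros of $b$ is not symmetric about the origin. Then every Li–Ji operator with shifts among $l+1$ consecutive grid points, $l\geq1$, has $|\Lambda|\le2ln$.

We first isolate the algebraic step. It uses the standard description of decompositions of Laurent polynomials (see Pakovich, 2009), which we rederive with the symmetry needed here.

**Lemma 4:** Let $K=Q_0(s)+p(X)$, where $X=e^{s\Delta}$ and $p$ is a real Laurent polynomial. If $E$ and $E^*$ have a mixed common factor, then $\tilde R=1/G-Q_0$ has form (A) or (B).

**Proof.** Choose an irreducible mixed common factor and work in the function field of its zero curve. There $s$ is transcendental, and
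$$\tilde R(s)=p(X),\qquad\tilde R(-s)=p(1/X).$$
Since $\tilde R$ is nonconstant, $p$ is nonconstant and $X$ is transcendental.

Let $\mathbb F$ be the field generated over $\mathbb R$ by these two elements. It lies in both $\mathbb R(s)$ and $\mathbb R(X)$. By Lüroth's theorem it has a generator $S(s)=V(X)$. Then $\tilde R=f\circ S$ and $p=f\circ V$ for one real rational function $f$. The involutions $s\mapsto-s$ and $X\mapsto1/X$ agree on $\mathbb F$, since each exchanges its two defining generators.

All poles of $p(X)$ and $p(1/X)$ lie in $\{0,\infty\}$, and each of these two points is a pole of at least one of them. Both functions factor through $V$. Hence the fibres of $V$ through $0$ and $\infty$ lie in $\{0,\infty\}$, and $f$ has no poles outside $\{V(0),V(\infty)\}$.

If $V(0)\ne V(\infty)$, a real Möbius change of generator makes these values $0$ and $\infty$. After scaling, $V=X^k$ with $k\geq1$, and $f$ is a Laurent polynomial. Since $V(1/X)=1/V(X)$, we get $SS^*=1$.

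If $V(0)=V(\infty)$, move this value to $\infty$. Then $f$ is a polynomial. The involution acts on the generator by a real Möbius map fixing $\infty$, so this map is $v\mapsto v$ or $v\mapsto c-v$. After subtracting a constant from the generator, $S^*=\pm S$. ∎

**Proof of Theorem 3.** Assume (i). On the unbounded set $i\Lambda$, the function $\tilde R$ equals a bounded exponential sum. So $\tilde R$ is proper and differs from $R$ by a constant. Lemmas 2(b) and 4 give (ii).

Assume (ii). In case (A), take $K=P+f(e^{-s\Delta})$. Its set $\Lambda$ contains every real solution of
$$e^{-i\omega\Delta}=S(i\omega). \tag{7}$$
The right side has modulus one and the same limit at $\omega=\pm\infty$. The intermediate value theorem, applied to the phases, gives a sequence (5).

In case (B), $S(\infty)$ is finite because $R$ is proper. For even $S$, take $K=P+f(c\cosh s\Delta)$ with $c>|S(\infty)|$. For odd $S$, take $K=P+f(\sinh s\Delta)$. The set $\Lambda$ contains the solutions of, respectively,
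$$c\cos\omega\Delta=S(i\omega),\qquad \sin\omega\Delta=S(i\omega)/i .$$
Both equations are real, and sign changes give (5). This proves (iii), which implies (i).

For the last assertion, suppose $E$ and $E^*$ had a mixed common factor, and apply Lemma 4. Form (A) would make $\tilde R$ proper and give (ii). Form (B) would make the zeros of $b$ symmetric. So there is no such factor.

If $E$ is mixed, clear the powers of $X$ in $E$ and $E^*$ to get coprime polynomials over $\mathbb C(s)$. They have degree at most $l$ in $X$ and at most $n$ in $s$. Their resultant is a nonzero polynomial of degree at most $2ln$ vanishing on $i\Lambda$. If $E$ is not mixed, it is a polynomial of degree at most $n$. ∎

*Remark 2:* Suppose the zeros are simple and no two of them sum to zero. Form (B) is then impossible. In form (A), $f$ has only one pole, and that pole is simple. Thus (ii) reduces to $R=c_0+c_1b^*/b$, which says that $a(z)/b(-z)$ has the same value at all zeros $z$. This always holds for $d=1$, and it fails for almost every plant with $d\ge2$.

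### D. The order of shifted derivatives

By Remark 2, adding shifts usually cannot make an operator wide. Shifting the derivatives can.

**Theorem 4:** Let $\Delta>0$.

(a) Every plant has a $\Delta$-complete operator of order at most $d-1$ with shifts in $\{0,\pm\Delta\}$.

For (b) and (c), assume that the zeros are simple and no two of them sum to zero.

(b) Let $\rho$ be the polynomial of degree less than $d$ with $\rho(z)=a(z)/b(-z)$ at every zero $z$. The causal operator
$$K=\frac{a-\rho b^*}{b}+\rho(s)e^{-s\Delta} \tag{8}$$
is $\Delta$-complete. Every causal wide operator has order at least $\deg\rho$.

(c) Fix $b$ and $n$. For all denominators $a$ outside a finite union of proper affine subspaces, every wide operator has order at least $d-1$.

**Proof.** (a) Form $\beta$ from $b$ by replacing each left half-plane zero $z$ by $-z$. Then $\beta$ and $\beta^*$ are coprime, and $b$ divides $\beta\beta^*$. So $R=n_1/\beta+n_2/\beta^*$ for real polynomials $n_1,n_2$. Choose $Q_1,Q_2$ of degree less than $d$ with
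$$Q_1\beta^*\equiv n_1\pmod\beta,\qquad Q_2\beta\equiv n_2\pmod{\beta^*}.$$
With $S=\beta^*/\beta$, we get $1/G=Q_0+Q_1S+Q_2/S$ for a polynomial $Q_0$. The operator $Q_0+Q_1e^{-s\Delta}+Q_2e^{s\Delta}$ is exact at all solutions of (7).

The operator (8) is likewise exact at all solutions of (7), now with $S=b^*/b$. It remains to prove the two lower bounds.

By Lemma 2(b), we may assume that there is one variable $X$ and that $H=\gcd(E,E^*)$ is mixed. Replacing $X$ by $1/X$ if necessary, the highest term of $E$ is $-bQX^J$ with $J\ge1$, where $Q\ne0$ is the polynomial at a nonzero shift. In the causal case we orient $X$ so that $E$ is a polynomial in $X$. Write
$$H=\sum_{j=0}^lH_j(s)X^j,\qquad H_0H_l\neq0,\quad l\ge1,\qquad E=HM .$$
Since $H^*$ is a unit multiple of $H$, we have $H_0=cH_l^*$ with $c\ne0$. Let $M_+$ be the coefficient of the highest power $X^{J-l}$ in $M$. Then
$$H_lM_+=-bQ. \tag{9}$$

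By (3), at each zero $z$ the factors $H(z,X)$ and $M(z,X)$ are monomials with opposite exponents. Let $D$ be the set of zeros at which both are constants.

- If $z\notin D$, then $H_0(z)=0$. So $H_l(-z)=0$, and (9) gives $Q(-z)=0$.
- If $z\in D$, then $H_l(z)=0$. If also $J\ne l$, then $M_+(z)=0$. As $z$ is simple, (9) then gives $Q(z)=0$.

Thus $\deg Q\ge d$ if $J\ne l$ or $D$ is empty, and both lower bounds hold.

Now let $J=l$ and $D\neq\emptyset$. Factor $b=b_1b_2$ with $b_1=\prod_{z\in D}(s-z)$. Here $M_+$ is the coefficient of $X^0$, so it vanishes at the zeros outside $D$. Hence there are polynomials $g_1,g_2$ with
$$H_l=b_1b_2^*g_1,\qquad M_+=b_2g_2,\qquad Q=-b_2^*g_1g_2 .$$
Put $F=cg_1^*g_2$. Using $a(z)=H_0(z)M_+(z)$ on $D$, we obtain
$$\deg Q=d-|D|+\deg F,\qquad F(z)=\frac{a(z)}{b_1(-z)b_2(z)^2}\quad(z\in D). \tag{10}$$

In the causal case $H$ and $M$ are polynomials in $X$, so $D$ contains every zero. A constant multiple of $F$ then interpolates $a(z)/b(-z)$. Therefore $\deg Q=\deg F\ge\deg\rho$, which proves (b).

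In general, $\deg Q\le d-2$ implies $\deg F\le|D|-2$ by (10). The divided difference of $F$ over $D$ then vanishes:
$$\sum_{z\in D}\frac{a(z)}{b_1(-z)\,b_2(z)^2\,b_1'(z)}=0. \tag{11}$$
Evaluations at distinct zeros are independent on polynomials of degree less than $d$. So (11) is a nontrivial affine condition on the coefficients of $a$. There are finitely many sets $D$, which proves (c). ∎

## V. A WORKED EXAMPLE

### A. The original dictionary

The plant simulated by Li and Ji (2023) has
$$G(s)=\frac{(s-1)(s+2)}{s^4+3.5s^3+5.5s^2+4s+1}.$$
Their reference $\sin0.1t$ can be tracked exactly with two weights and no preview, by the proof of Theorem 2(a). The reference $1/(2+\cos0.1t)$ has the same period but infinitely many harmonics. By Lemma 1 and Theorem 1(a), no operator tracks it exactly.

The values of $a(z)/b(-z)$ at $z=1$ and $z=-2$ are $-15/2$ and $3/4$. They differ, so by Remark 2 no operator of order $0$ is wide. With the 40 shifts used by Li and Ji, Theorem 3 allows at most 156 positive exact frequencies, whatever the weights and the spacing.

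### B. One delayed derivative

Here $\rho(s)=-(11s+19)/4$, and (8) becomes
$$u(t)=\ddot y_d(t)+\tfrac{21}{4}\dot y_d(t)+\tfrac{17}{4}y_d(t)-\tfrac{11}{4}\dot y_d(t-\Delta)-\tfrac{19}{4}y_d(t-\Delta).$$
This causal operator is exact at the infinitely many frequencies satisfying
$$\omega\Delta+2\arctan\frac{\omega}{\omega^2+2}\in2\pi\mathbb Z .$$
By Lemma 3, every smooth manoeuvre of duration less than $\Delta$ extends to a bounded almost periodic reference that these five weights track exactly.

## VI. CONCLUSIONS

For stable scalar plants with at least one zero and none on the imaginary axis, a finite Koopman-type inverse tracks a bounded recurrent output of a finite-dimensional Lipschitz exosystem exactly only if that output is a multisine. Other exact references do exist. On equally spaced grids, Theorem 3 identifies the plants for which the dictionary of Li and Ji admits them. Theorem 4 shows that shifted derivatives of order $d-1$ always suffice and are almost always necessary.

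For incommensurate shifts, the negative parts of Theorems 3 and 4 exclude thick sets of exact frequencies, but not sparse infinite sets. Excluding those is a question of the same type as the problem of Shapiro (1958) on common zeros of exponential polynomials, and we leave it open. Theorem 1 and the countability statement of Theorem 2 have no such restriction.

## REFERENCES

- Brunton, S. L., Brunton, B. W., Proctor, J. L., Kutz, J. N. (2016). Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. *PLoS ONE* 11.
- Cartwright, M. L. (1967). Almost periodic flows and solutions of differential equations. *Proc. London Math. Soc.* 17.
- Devasia, S., Chen, D., Paden, B. (1996). Nonlinear inversion-based output tracking. *IEEE Trans. Automat. Control* 41.
- Duffin, R. J., Schaeffer, A. C. (1952). A class of nonharmonic Fourier series. *Trans. Amer. Math. Soc.* 72.
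- Evertse, J.-H. (1999). The number of solutions of linear equations in roots of unity. *Acta Arith.* 89.
- Francis, B. A. (1977). The linear multivariable regulator problem. *SIAM J. Control Optim.* 15.
- Koltai, P., Kunde, P. (2024). A Koopman–Takens theorem: linear least squares prediction of nonlinear time series. *Comm. Math. Phys.* 405; arXiv:2308.02175.
- Kurasov, P., Sarnak, P. (2020). Stable polynomials and crystalline measures. *J. Math. Phys.* 61.
- Kürkçü, B., Tomizuka, M. (2025). Algebraic control: complete stable inversion with necessary and sufficient conditions. arXiv:2501.00172.
- Lang, S. (1960). Integral points on curves. *Publ. Math. IHÉS* 6.
- Lang, S. (1983). *Fundamentals of Diophantine Geometry*. Springer.
- Lech, C. (1953). A note on recurring series. *Ark. Mat.* 2.
- Li, Y., Ji, X. (2023). Koopman-type inverse operator for linear non-minimum phase systems with disturbances. arXiv:2305.04158.
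- Pakovich, F. (2009). Prime and composite Laurent polynomials. *Bull. Sci. Math.* 133.
- Pan, S., Duraisamy, K. (2020). On the structure of time-delay embedding in linear models of non-linear dynamical systems. *Chaos* 30.
- Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48.
- Shang, X., Haseli, M., Cortés, J., Zheng, Y. (2026). On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.
- Shapiro, H. S. (1958). The expansion of mean-periodic functions in series of exponentials. *Comm. Pure Appl. Math.* 11.
- Yan, L., Devasia, S. (2022). Precision data-enabled Koopman-type inverse operators for linear systems. *IFAC-PapersOnLine* 55.
- Zou, Q., Devasia, S. (1999). Preview-based stable-inversion for output tracking of linear systems. *J. Dyn. Syst. Meas. Control* 121.
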